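# The Cost of Eliminating the Small Variable: Near-Tight Bounds for Best-Response Methods in Minimax Optimization with Unbalanced Dimensionality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider smooth strongly-convex-strongly-concave minimax problems with condition number $\kappa$ in which the dimension $n_y$ of the maximization variable is far below $n_x$. A natural strategy is to solve the cheap inner problem to the target accuracy before each expensive derivative evaluation. We determine the oracle complexity of such *best-response algorithms* up to logarithmic factors. For relative accuracy $\epsilon\le1/\kappa$ and sufficiently large $n_x$, they need

$$\tilde\Omega\big(\min\{n_y\sqrt\kappa,\kappa\}\ln(1/\epsilon)\big)$$

rounds of expensive evaluations, when no bound is placed on the Lipschitz constant of the Hessian. This holds even with randomization, parallel queries, derivatives of all orders and free optimization over low-dimensional subspaces. A method using gradients and exact subspace solves matches the bound. Hence $n_y\approx\sqrt\kappa$ already makes the problem as hard for these algorithms as a balanced one. Comparison with a recent upper bound shows that, for $n_y\le\sqrt\kappa$, insisting on accurate inner solutions increases the number of expensive evaluations by a factor $\tilde\Omega(\sqrt{n_y})$.

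## KEYWORDS

Minimax Optimization, Lower Bounds, Quasi-Newton, Restricted Isometry

## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}}f(x,y),\qquad n_x\gg n_y,\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly-convex-strongly-concave (SCSC), and $\kappa=L/\mu$.

Liu, Bi, Luo and Lui [13] observed that information about $y$ is much cheaper than information about $x$ in such problems. Their partial-quasi-Newton (PQN) methods treat $y$ exactly and approximate only the Hessian block of $x$. In effect, a PQN step eliminates $y$ from a quadratic model. This improves the local linear rate of earlier quasi-Newton methods from $1-\Theta(1/\kappa^2)$ to $1-\Theta(1/\kappa)$. The superlinear guarantee starts only after a number of iterations that grows with $n_x$, so the linear rate is the relevant one in high dimension.

We ask how far the elimination of $y$ can be pushed. Eliminating it completely gives the value function $\Phi(x)=\max_yf(x,y)$, on which max-oracle gradient methods [11] and minimax Newton methods [14] operate. If $f$ is quadratic, conjugate gradients minimize $\Phi$ in $\tilde O(n_y+\sqrt\kappa)$ steps [2]. One might hope for a similar rate in general, especially with exact second-order information. We show that this is impossible.

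- **Lower bound.** Algorithms that evaluate expensive derivatives only at accurate best responses need $\tilde\Omega(\min\{n_y\sqrt\kappa,\kappa\}\ln(1/\epsilon))$ rounds, for $\epsilon\le1/\kappa$ and large $n_x$ (Theorem 4.6).
- **Upper bound.** A best-response method with exact subspace solves needs $O(\min\{n_y\sqrt\kappa,\kappa\}\ln(\kappa/\epsilon))$ gradients (Theorem 5.2).
- **Separation.** For $n_y=\lceil\sqrt\kappa\rceil$, best-response algorithms need $\tilde\Omega(\kappa)$ rounds even with exact Hessians. The first-order method of Fomin and Gasnikov [9], which queries elsewhere, needs $\tilde O(\kappa^{3/4})$ (Corollary 4.7).

The lower bound is global, and the Hessian Lipschitz constant of the hard function depends on $\kappa$ and $\epsilon$. It covers every variant of PQN that re-maximizes over $y$ before evaluating derivatives. It does not cover unmodified PQN, and it does not conflict with the local theorems of [13].

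**Table 1: Number of expensive rounds, with the factor $\ln(\kappa/\epsilon)$ omitted.**

| Result | Bound | Scope |
|---|---|---|
| PQN, linear period [13] | $O(\kappa)$ | local |
| Zhang, Hong and Zhang [17] | $\Omega(\kappa)$ | first-order; $n_y$ grows with the number of iterations |
| Fomin and Gasnikov [9] | $O(n_y+\sqrt{n_y\kappa})$ | unrestricted queries |
| Theorem 4.6 | $\tilde\Omega(\min\{n_y\sqrt\kappa,\kappa\})$ | best-response; randomized; all derivatives |
| Theorem 5.2 | $O(\min\{n_y\sqrt\kappa,\kappa\})$ | best-response; gradients and subspace solves |

*Paper Organization.* Section 2 defines the oracle model, and Section 3 reviews earlier work. Section 4 proves the lower bound, and Section 5 gives the matching algorithm. Two lemmas are proved in the appendix.

## 2 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $z=(x,y)$, and $z^*=(x^*,y^*)$ for the saddle point. The blocks of $\nabla^2f$ are $H_{xx},H_{xy},H_{yx},H_{yy}$. Tildes hide powers of logarithms.

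**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and its Hessian is Lipschitz with some finite constant.

**Assumption 2.2.** Everywhere, $H_{xx}\succeq\mu I$ and $H_{yy}\preceq-\mu I$.

Under these assumptions $\Phi$ is $\mu$-strongly convex and $2\kappa L$-smooth. An algorithm is given $L,\mu,\epsilon$ and a radius $R\ge\|z^*\|$. It must return $\hat x$ with $\|\hat x-x^*\|\le\epsilon R$.

**Definition 2.3.** The algorithm accesses $f$ in two ways.

- In a *cheap call* it names a vector $x$. It learns the restriction of $f$ to $S\times\mathbb R^{n_y}$, where $S$ is the span of all vectors named so far.
- In an *expensive round* it names a batch of points $(x,y)$. It learns the value and all derivatives of $f$ at each of them.

It names at most $N$ vectors $x$ in total. The budget $N$ is arbitrary but does not grow with $n_x$.

Cheap calls give all derivatives in $y$, exact inner maximization, and exact line or subspace searches.

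**Definition 2.4.** A *best-response algorithm* is one in which every point of every expensive round satisfies

$$\|\nabla_yf(x,y)\|\le\mu\epsilon R.\tag{2}$$

Condition (2) is the usual stopping test certifying that $y$ is within $\epsilon R$ of the maximizer of $f(x,\cdot)$.

## 3 RELATED WORK

### 3.1 Methods for Unbalanced Minimax Problems

PQN [13] takes a Newton step with $H_{xx}$ replaced by an estimate $G$. Its update of $x$ is

$$x^+=x-(G-H_{xy}H_{yy}^{-1}H_{yx})^{-1}(\nabla_xf-H_{xy}H_{yy}^{-1}\nabla_yf).$$

At a best response this is a quasi-Newton step for $\Phi$. On quadratics, every PQN iterate after the initial point is a best response. In general, $\nabla_yf$ at the new iterate is of second order in the step length.

Gladin et al. [10] combine cutting planes in the small variable with acceleration in the large one. Lezane, Langer and Koolen [12] obtain accelerated rates from Jacobians when the coupling is affine in $y$. We will use the following result for general coupling.

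**Theorem 3.1** ([9, Theorem 1])**.** *Let $f(\cdot,y)$ be $L$-smooth and $\mu$-strongly convex on a closed convex set of diameter $R_x$. Let $f(x,\cdot)$ be concave, with supergradients bounded by $M_y$, on a convex body in $\mathbb R^{n_y}$ of diameter $R_y$. Put $B=M_yR_y$. A duality gap of at most $\varepsilon\le B/2$ can be reached with*

$$O\Big(\sqrt\kappa\,\big(1+\ln_+(\mu R_x^2/B)\big)+(n_y+\sqrt{n_y\kappa})\ln(B/\varepsilon)\Big)$$

*evaluations of values and gradients.*

### 3.2 Lower Bounds

The $\Omega(\kappa\ln(1/\epsilon))$ bound of [17] uses a quadratic chain with one coordinate of $y$ per link. It therefore needs large $n_y$, and one exact Hessian solves its instance.

Our starting point is the maximum of affine functions of Nemirovski and Yudin [15]. Agarwal and Hazan [1] smoothed such functions to resist higher-order oracles. Our affine pieces also depend on earlier coordinates, in the spirit of Drori and Taylor [8]. Hiding a chain by a random rotation follows [5, 16], and using a radial piece to neutralize distant queries follows [6].

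The difficulty here is that the chain must be much longer than $n_y$. We design a smoothed maximum whose Hessian maps every vector to an approximately sparse one. Tools from compressed sensing [3, 4] then let a single low-dimensional variable serve all links.

## 4 LOWER BOUND FOR BEST-RESPONSE METHODS

### 4.1 Construction

**Parameters.** Let $\kappa\ge3$ and $0<\epsilon\le1/\kappa$. For a small universal constant $c\le1/3000$, put

$$\ell=\lceil\ln(\kappa\ln(1/\epsilon))\rceil,\qquad Q=\frac{c\min\{n_y\sqrt\kappa,\kappa\}}{\ell^{5/2}},\qquad T=\Big\lfloor\frac{Q\ln(1/\epsilon)}{20}\Big\rfloor.\tag{3}$$

Assume $Q\ge20$, which forces $\kappa\ge60000$. Define

$$\theta=1/Q,\qquad k=\lceil50Q/\sqrt\kappa\rceil,\qquad\lambda=\kappa\theta/100.$$

Rescaling $f$ and $z$ preserves both (2) and the accuracy requirement. We may therefore take $\mu=\theta$, $L=100\lambda$ and $R=\sqrt Q$.

For $0\le j\le T$, let $w_j=(1-10\theta)^{j/2}$ and $\theta_j=\theta w_j^2$. Put $w_{T+1}=0$ and $w=(w_1,\dots,w_T)$. The definitions give

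$$k\theta\le\tfrac25,\qquad e^\ell\ge\max\{T+1,ek\},\qquad\lambda^2\ge900\ell,\qquad w_T\ge2\epsilon R.\tag{4}$$

The last inequality follows from $w_T^2\ge e^{-20\theta T}\ge\epsilon\ge4Q\epsilon^2$. Summing geometric series gives

$$\theta\sum_{i\ge j}w_i^2\le\frac{w_j^2}{10},\qquad\theta\sum_{i\ge j}w_i\le\frac{w_j}5.\tag{5}$$

In particular, $\|w\|\le R$.

**A two-scale ramp.** Fix a nondecreasing $C^\infty$ function $\sigma_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, with $\sigma_0'\le2$. Let $\sigma=\sigma_0^\ell$. Considering $\sigma_0\ge1/e$ and $\sigma_0<1/e$ separately shows that $\sigma'\le6\ell(\sigma+e^{-\ell})$. Define

$$\psi(d)=\int_{-\infty}^d\Big[\frac1k\sigma(t/k)+\Big(1-\frac1k\Big)\sigma(t-1)\Big]dt.$$

The function $\psi$ is convex and vanishes on $(-\infty,-k]$. Its slope rises to $1/k$ on $[-k,0]$, rises to $1$ on $[0,1]$, and then stays equal to $1$. Hence $\psi(d)\le\max\{2,d+1\}$, and

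$$\psi''\le6\ell(\psi'+e^{-\ell})\ \text{ everywhere},\qquad\psi''\le\frac{6\ell}k(\psi'+e^{-\ell})\ \text{ where }\psi'<\frac1k.\tag{6}$$

**The chain.** For $\xi=(\xi_0,\dots,\xi_T)$ and $0\le j\le T+1$, let

$$s_j(\xi)=\tfrac12w_j^2-w_j\xi_j-\theta\sum_{1\le i<j}w_i\xi_i,$$

where the first two terms vanish for $j=T+1$. Define

$$V_{T+1}=s_{T+1},\qquad V_j=V_{j+1}+\theta_j\,\psi\Big(\frac{s_j-V_{j+1}}{\theta_j}\Big),\qquad V=V_0.$$

Writing $h_j=\psi'((s_j-V_{j+1})/\theta_j)\in[0,1]$, we have

$$\nabla V_j=h_j\nabla s_j+(1-h_j)\nabla V_{j+1}.\tag{7}$$

**The small variable.** We choose $\Pi\in\mathbb R^{n_y\times(T+1)}$ as follows. If $\lambda\ge14\ell/\theta$, take $\Pi=0$. Otherwise $\kappa<1400\ell Q^2$, so

$$k\le88\sqrt\ell\,Q/\sqrt\kappa\le88c\,n_y/\ell^2.$$

By the restricted isometry theorem [3], there is a universal $C_0$ such that, whenever $n_y\ge C_0s\ln(T+1)$, some matrix $\Pi$ satisfies

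$$\|g\|\le\|\Pi g\|\le2\|g\|\quad\text{for all }g\text{ with at most }s\text{ nonzero entries}.\tag{8}$$

We take such a matrix with $s=324k\ell$, which is possible when $c$ is small. In both cases the columns of $\Pi$ have norm at most $2$. Put

$$F(\xi,y)=\min_{u\in\mathbb R^{n_y}}\Big\{V(\xi-\Pi^\top u)+\lambda\langle u,y\rangle+\frac\lambda2\|u\|^2\Big\}.\tag{9}$$

**The hard function.** Let $U\in\mathbb R^{T\times n_x}$ have orthonormal rows $U_1,\dots,U_T$. Define

$$\xi_0(x)=6R-2\sqrt{R^2+\|x\|^2},\qquad\xi(x)=(\xi_0(x),Ux),\qquad\bar y=\Pi(0,-\theta w)/\lambda,$$

and

$$f_U(x,y)=F(\xi(x),y+\bar y)+\frac\theta2\|x\|^2.\tag{10}$$

### 4.2 Complexity Analysis

We first show that $V$ exposes its coordinates one at a time.

**Lemma 4.1.**

*(a) Let $1\le j\le T$. On the open set where $|\xi_i|<\theta w_T$ for all $i\ge j$, we have $\partial_iV=0$ for all $i>j$.*

*(b) On the open set where $\xi_0+\|\xi_{1:T}\|<-1$, we have $\partial_iV=0$ for all $i\ge1$.*

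*(c) If $\xi_0\ge1$ and $\xi_{1:T}=w$, then $\nabla V(\xi)=(0,-\theta w)$.*

Proof. (a) Put $A=-\theta\sum_{1\le i<j}w_i\xi_i$. By (5), $s_i\le w_i^2/2+A+2\theta_j$ for all $i\ge j$. For $i\le T$ we also have

$$V_i\le\max\{V_{i+1}+2\theta_i,\ s_i+\theta_i\},\qquad\tfrac12(w_i^2-w_{i+1}^2)\ge5\theta_i.$$

Downward induction gives $V_i\le w_i^2/2+A+3\theta_j$ for $i>j$. Since $s_j\ge w_j^2/2+A-\theta_j$, we get $s_j-V_{j+1}\ge\theta_j$. Thus $h_j=1$, and by (7) $\nabla V$ is a convex combination of $\nabla s_0,\dots,\nabla s_j$.

(b) For $j\ge1$ we have $\|\nabla s_j\|^2\le1-10\theta+\theta/10\le1$. So $V_1$ is a 1-Lipschitz function of $\xi_{1:T}$. The induction in (a), continued to $i=j=1$, gives $V_1(0)\le w_1^2/2+3\theta_1\le1/2$. Hence $s_0-V_1\ge-\xi_0-\|\xi_{1:T}\|>\theta$, and $h_0=1$.

(c) By (4) and (5), $s_j-s_{T+1}\le-\frac25w_j^2\le-k\theta_j$ for $0\le j\le T$. Downward induction gives $V_j=s_{T+1}$ and $h_j=0$ at this point. Now apply (7). □

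The next lemma is the reason for the two scales in $\psi$. It bounds the $\ell_1$ norm of every Hessian-vector product as if it had about $k\ell$ nonzero entries.

**Lemma 4.2.** *At every point, $M=\nabla^2V$ has the form $\sum_j\alpha_jq_jq_j^\top$ with $\alpha_j\ge0$, $\|q_j\|_1\le3$ and $\sum_j\alpha_j\le12\ell/\theta$. In particular, $V$ is convex. Moreover, every vector $p$ satisfies*

$$\|Mp\|_1\le3\sqrt{k\ell}\,\Big(\|Mp\|+2\sqrt{\lambda\,p^\top Mp}\Big).\tag{11}$$

Proof. See Appendix A. □

We can now transfer the large curvature of $V$ to the small variable.

**Lemma 4.3.** *The function $F$ is $C^\infty$ and convex in $\xi$. It satisfies $\|\nabla^2F\|\le10\lambda$ and $\nabla^2_{yy}F\preceq-\theta I$. If $u$ is the minimizer in (9), then*

$$\nabla_\xi F=\nabla V(\xi-\Pi^\top u),\qquad\nabla_yF=\lambda u.\tag{12}$$

Proof. We first show that, for every $p$ and $g=Mp$,

$$\|g\|^2\le8E^2,\qquad\text{where }E=\big(\|\Pi g\|^2+\lambda\,p^\top Mp\big)^{1/2}.\tag{13}$$

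If $\Pi=0$, this follows from $\|M\|\le108\ell/\theta\le8\lambda$.

Otherwise, as in [4], split $g$ into blocks $g^{(1)},g^{(2)},\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{i\ge2}\|g^{(i)}\|\le\|g\|_1/\sqrt s$. By (8) and (11),

$$\|g\|\le\|\Pi g\|+3\sum_{i\ge2}\|g^{(i)}\|\le\|\Pi g\|+\frac{\|g\|_1}{6\sqrt{k\ell}}\le\|\Pi g\|+\frac{\|g\|}2+\sqrt{\lambda\,p^\top Mp}.$$

This proves (13).

The objective in (9) is jointly convex in $(\xi,u)$ and strongly convex in $u$. Hence $F$ is convex in $\xi$, and $u$ is the unique solution of

$$\lambda(u+y)=\Pi\nabla V(\xi-\Pi^\top u).\tag{14}$$

The implicit function theorem shows that $u$ is $C^\infty$, and (12) follows.

Differentiate along a unit direction $(\dot\xi,\dot y)$. Let $M=\nabla^2V(\xi-\Pi^\top u)$, $p=\dot\xi-\Pi^\top\dot u$ and $g=Mp$. The derivative of $\nabla F$ is $(g,\lambda\dot u)$, and (14) gives $\lambda\dot u=\Pi g-\lambda\dot y$. Substituting this into $\langle g,\dot\xi\rangle=p^\top Mp+\langle\Pi g,\dot u\rangle$ yields

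$$E^2=\lambda\big(\langle g,\dot\xi\rangle+\langle\Pi g,\dot y\rangle\big)\le\lambda E\big(\sqrt8\|\dot\xi\|+\|\dot y\|\big)\le3\lambda E.$$

Thus $\|g\|^2\le72\lambda^2$ and $\|\lambda\dot u\|\le4\lambda$, so $\|\nabla^2F\|\le10\lambda$.

Taking $\dot\xi=0$ gives $\nabla^2_{yy}F=-\lambda^2(\lambda I+\Pi M\Pi^\top)^{-1}$. Since $\|\Pi q_j\|\le6$, Lemma 4.2 gives $\|\Pi M\Pi^\top\|\le432\ell/\theta$. Finally, (4) implies $\lambda^2/(\lambda+432\ell/\theta)\ge\theta$. □

**Lemma 4.4.** *The function $f_U$ satisfies Assumptions 2.1 and 2.2. Its saddle point is $(U^\top w,0)$, which has norm at most $R$.*

Proof. By (7) and (12), $\partial_{\xi_0}F\in[-1,0]$. Since $\xi_0(x)$ is concave, $F(\xi(x),y)$ is convex in $x$. Together with Lemma 4.3, this gives Assumption 2.2.

The Jacobian of $\xi(x)$ has norm at most $\sqrt5$, and $\|\nabla^2\xi_0\|\le2/R$. Therefore

$$\|\nabla^2f_U\|\le50\lambda+2/R+\theta\le L.$$

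The derivatives of orders one to three of $V$ and $\xi_0$ are bounded. Differentiating (14) shows that the first two derivatives of $u$ are bounded. Hence $\nabla^3f_U$ is bounded, which gives Assumption 2.1.

At $x=U^\top w$ we have $\xi_0(x)\ge(6-2\sqrt2)R\ge1$, so Lemma 4.1(c) applies. By the choice of $\bar y$, the solution of (14) at $(\xi(x),\bar y)$ is $u=0$. Then (12) gives $\nabla f_U(U^\top w,0)=0$. □

The next lemma shows that cheap calls cannot locate the hidden directions.

**Lemma 4.5.** *Let $U$ be uniformly distributed among matrices with orthonormal rows. Suppose an algorithm adaptively names at most $N+1$ vectors $x$, is told $Ux$ after each, and may ask at any time for the next row of $U$. Fix $\delta\in(0,1/2]$, and let*

$$n_x\ge N+T+10(N+1)T/\delta^2.$$

*With probability at least $9/10$, every named $x$ satisfies $|\langle U_i,x\rangle|\le2\delta\|x\|$ for every row $U_i$ that was undisclosed when $x$ was named.*

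Proof. See Appendix B. □

**Theorem 4.6.** *There is a universal constant $c>0$ with the following property. Let $\kappa\ge3$ and $0<\epsilon\le1/\kappa$, and suppose that $Q$ in (3) is at least $20$. For every $N$, every sufficiently large $n_x$, and every randomized best-response algorithm that uses fewer than*

$$T=\Big\lfloor\frac{c\min\{n_y\sqrt\kappa,\kappa\}\,\ln(1/\epsilon)}{20\,\lceil\ln(\kappa\ln(1/\epsilon))\rceil^{5/2}}\Big\rfloor$$

*expensive rounds, there is a $C^\infty$ function satisfying Assumptions 2.1 and 2.2, with $\|z^*\|\le R$, on which $\|\hat x-x^*\|>\epsilon R$ with probability at least $9/10$.*

Proof. Draw $U$ uniformly. We simulate the algorithm using only the information allowed in Lemma 4.5.

Cheap calls are answered exactly, because $f_U$ on $S\times\mathbb R^{n_y}$ depends on $U$ only through its restriction to $S$.

In expensive round $j$, we name all vectors of the batch and then ask for $U_j$. Let $U^{(j)}$ be $U$ with the rows after the $j$-th set to zero. We answer a query $(x,y)$ with the derivatives at $(x,y)$ of

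$$\tilde f(x',y')=F\big((\xi_0(x'),\,Ux+U^{(j)}(x'-x)),\ y'+\bar y\big)+\frac\theta2\|x'\|^2.$$

The simulation stops if a budget is exceeded. The output $\hat x$ counts as one more named vector.

Apply Lemma 4.5 with $\delta=\theta w_T/(40R)$. With probability at least $9/10$, every named vector with $\|x\|\le8R$ satisfies

$$|\langle U_i,x\rangle|\le\tfrac25\theta w_T\quad\text{for all rows undisclosed when it was named}.\tag{15}$$

We show by induction that, on this event, all simulated answers are the true answers for $f_U$.

Consider a query $(x,y)$ in round $j$. All earlier answers were true, so the query satisfies (2). Let $u$ be the minimizer in (9) at $(\xi(x),y+\bar y)$. By (12) and (4),

$$\|\Pi^\top u\|_\infty\le2\|u\|\le2\theta\epsilon R/\lambda\le\theta w_T/2.$$

Put $\xi'=\xi(x)-\Pi^\top u$. There are two cases.

- If $\|x\|\le8R$, then (15) gives $|\xi'_i|<\theta w_T$ for all $i\ge j$. So Lemma 4.1(a) applies at $\xi'$.
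- If $\|x\|>8R$, then $\xi_0(x)+\|Ux\|\le-2R$. Since $\theta w_T\sqrt T\le\theta\|w\|\le1$, we get $\xi'_0+\|\xi'_{1:T}\|\le-2R+1<-1$. So Lemma 4.1(b) applies at $\xi'$.

Both conditions are open, and $u$ is continuous. By (12), $F$ does not depend on $\xi_{j+1},\dots,\xi_T$ in a neighborhood of $(\xi(x),y+\bar y)$. Hence $\tilde f=f_U$ near the query, which completes the induction.

The row $U_T$ is never disclosed. If $\|\hat x\|>8R$, the error exceeds $7R$. Otherwise (15) gives

$$\|\hat x-x^*\|\ge w_T-|\langle U_T,\hat x\rangle|>w_T/2\ge\epsilon R.$$

The algorithm thus fails with probability at least $9/10$ over $U$ and its own randomness. By averaging, the same holds for some fixed $U$. □

**Corollary 4.7.** *In the setting of Theorem 4.6, let $n_y\le\sqrt\kappa$. Best-response algorithms need $\Omega(n_y\sqrt\kappa\,\ell^{-5/2}\ln(1/\epsilon))$ expensive rounds, whereas $O(\sqrt{n_y\kappa}\ln(1/\epsilon))$ unrestricted evaluations of values and gradients suffice.*

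Proof. The first claim is Theorem 4.6. For the second, apply Theorem 3.1 on the two balls of radius $R$ about the origin, with $M_y=3LR$ and $\varepsilon=\mu\epsilon^2R^2/2$. The duality gap of $(\hat x,\hat y)$ is at least $f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\|\hat x-x^*\|^2$. Finally, $\ln(B/\varepsilon)=O(\ln(1/\epsilon))$ because $\epsilon\le1/\kappa$. □

*Remark* 4.8. Suppose PQN is modified to re-maximize over $y$ before each derivative evaluation. It becomes a best-response algorithm, whatever Hessian estimate, line search or momentum it uses. For $n_y\ge\sqrt\kappa$, no such variant has a global linear rate better than $1-\tilde O(1/\kappa)$ uniformly over $n_x$ and the Hessian Lipschitz constant.

## 5 A MATCHING BEST-RESPONSE METHOD

The lower bound is attained by the classical greedy subspace method [7, 15] applied to $\Phi$. Our contribution in this section is its analysis in terms of $n_y$.

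**Algorithm 1** Greedy best-response method

1. Set $S_0=\{0\}$.
2. For $t=0,1,\dots$:
   - Find the saddle point $(x_t,y_t)$ of $f$ on $S_t\times\mathbb R^{n_y}$ with one cheap call.
   - Evaluate $g_t=\nabla_xf(x_t,y_t)$.
   - Set $S_{t+1}=S_t+\operatorname{span}\{g_t\}$.

Every query has $\nabla_yf=0$, so $g_t=\nabla\Phi(x_t)$. Optimality gives $g_t\perp S_t$, so the gradients are mutually orthogonal. The values $\Phi_t=\Phi(x_t)$ are nonincreasing.

**Lemma 5.1.** *Let $m=n_y+2$. Among any $m$ distinct indices in $[a,b]$, some index $t$ satisfies $\|g_t\|^2\le2Lm(\Phi_a-\Phi_b)$.*

Proof. By Radon's theorem there are probability vectors $\pi,\pi'$ on these indices, with disjoint supports, such that $\sum\pi_ty_t=\sum\pi'_ty_t=:\tilde y$. Put $g=\sum\pi_tg_t$ and $g'=\sum\pi'_tg_t$. Concavity in $y$, convexity in $x$ and $\langle g_t,x_t\rangle=0$ give

$$f(x,\tilde y)\ge\Phi_b+\max\{\langle g,x\rangle,\langle g',x\rangle\}\quad\text{for all }x.$$

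Both $g$ and $g'$ are orthogonal to $x_a$. For $d=(g-g')/(2L)$, smoothness and $f(x_a,\tilde y)\le\Phi_a$ yield

$$2\Phi_b+\langle g-g',d\rangle\le f(x_a+d,\tilde y)+f(x_a-d,\tilde y)\le2\Phi_a+L\|d\|^2.$$

Hence $\|g-g'\|^2\le8L(\Phi_a-\Phi_b)$. Orthogonality and $\|\pi-\pi'\|_1=2$ give $\|g-g'\|^2\ge(4/m)\min_t\|g_t\|^2$. □

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2, for $\epsilon\le1/2$, Algorithm 1 reaches $\|x_t-x^*\|\le\epsilon R$ after*

$$O\big(\min\{n_y\sqrt\kappa,\kappa\}\ln(\kappa/\epsilon)\big)$$

*iterations. Each iteration uses one gradient and one cheap call.*

Proof. Write $\Phi^*=\Phi(x^*)$. Fix $a$, put $\Delta=\Phi_a-\Phi^*$, and suppose that $\Phi_{a+J}-\Phi^*>\Delta/2$. We bound $J$.

For $a\le t<a+J$, convexity gives

$$\langle g_t,x_a-x^*\rangle=\langle g_t,x_t-x^*\rangle>\Delta/2.$$

Bessel's inequality and $\|x_a-x^*\|^2\le2\Delta/\mu$ then imply

$$\sum_{t=a}^{a+J-1}\frac1{\|g_t\|^2}\le\frac8{\mu\Delta}.\tag{16}$$

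Form $K=\lfloor J/(2m)\rfloor$ consecutive blocks of $2m$ indices. Let $\Delta_i$ be the decrease of $\Phi_t$ within block $i$. By Lemma 5.1, at least $m$ indices of that block satisfy $\|g_t\|^2\le2Lm\Delta_i$. The block therefore contributes at least $1/(2L\Delta_i)$ to (16). Since $\sum_i\Delta_i\le\Delta/2$, the total is at least $K^2/(L\Delta)$. Thus $K\le\sqrt{8\kappa}$ and $J=O(n_y\sqrt\kappa)$.

Smoothness of $\Phi$ also gives $\|g_t\|^2\le4\kappa L(\Phi_t-\Phi_{t+1})$. So the sum in (16) is at least $J^2/(2\kappa L\Delta)$, and $J\le4\kappa$.

The gap therefore halves every $O(\min\{n_y\sqrt\kappa,\kappa\})$ iterations. It starts at no more than $\kappa LR^2$, and a gap of $\mu\epsilon^2R^2/2$ suffices. □

Theorem 5.2 counts oracle calls only. We do not analyze the arithmetic cost of the subspace problems.

## 6 CONCLUSION

In high dimension and at high accuracy, with no bound on the Hessian Lipschitz constant, best-response algorithms for unbalanced SCSC problems have complexity $\tilde\Theta(\min\{n_y\sqrt\kappa,\kappa\}\ln(1/\epsilon))$. Once subspace solves are available, exact Hessians, randomization and parallel queries improve it by at most logarithmic factors. Faster global methods must evaluate expensive derivatives at points where the inner problem is not solved. The optimal number of expensive evaluations for unrestricted algorithms is not determined here.

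## A THE PROOF OF LEMMA 4.2

Proof. **Form of the Hessian.** Let $v_j=\prod_{i<j}(1-h_i)$. These numbers are nonincreasing, $v_0=1$, and $\sum_{i\ge j}v_ih_i\le v_j$. Differentiating (7) and unrolling the recursion gives $M=\sum_{j=0}^T\alpha_jq_jq_j^\top$, where

$$q_j=\frac{\nabla s_j-\nabla V_{j+1}}{w_j},\qquad\alpha_j=\frac{v_j}\theta\,\psi''\Big(\frac{s_j-V_{j+1}}{\theta_j}\Big).$$

By (4), $\sum_jv_j(h_j+e^{-\ell})\le2$. So (6) gives $\sum_j\alpha_j\le12\ell/\theta$.

For $r\in\mathbb R^{T+1}$, define

$$a_j=\langle\nabla s_j-\nabla s_{T+1},r\rangle=-w_jr_j+\theta\sum_{i\ge\max\{j,1\}}w_ir_i,\qquad D_j=\langle\nabla V_j-\nabla s_{T+1},r\rangle.$$

Then

$$D_{T+1}=0,\qquad D_j=h_ja_j+(1-h_j)D_{j+1},\qquad w_j\langle q_j,r\rangle=a_j-D_{j+1}.\tag{17}$$

By (5),

$$|a_j+w_jr_j|\le w_j\|r\|_\infty/5.\tag{18}$$

Since the weights decrease, both $|a_j|$ and $|D_{j+1}|$ are at most $\frac65w_j\|r\|_\infty$. Hence $\|q_j\|_1\le3$.

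**Few terms are large.** Let $\mathcal I=\{j:h_j\ge1/k\text{ and }v_j\ge1/k\}$. If $\mathcal I$ is nonempty, its largest element $j$ satisfies $1/k\le v_j\le e^{-(|\mathcal I|-1)/k}$. Therefore $|\mathcal I|\le1+k\ln k\le k\ell$.

The indices with $h_j<1/k$ contribute at most $12\ell/(k\theta)$ to $\sum\alpha_j$, by the second bound in (6). The indices with $v_j<1/k$ form a final segment, on which $\sum v_j(h_j+e^{-\ell})\le2/k$. By the first bound in (6), they also contribute at most $12\ell/(k\theta)$. Since $k\ge50Q/\sqrt\kappa$, we have $\lambda\ge24/(k^2\theta)$. Thus

$$\sum_{j\notin\mathcal I}\alpha_j\le\frac{24\ell}{k\theta}\le k\ell\lambda.\tag{19}$$

**A bounded vector orthogonal to the large terms.** Prescribe any values $r_j\in[-1,1]$ for $j\notin\mathcal I$. We extend them so that $\langle q_j,r\rangle=0$ for all $j\in\mathcal I$ and $\|r\|_\infty\le2$.

The form $a_j$ involves only $r_j,\dots,r_T$, and the coefficient of $r_j$ is nonzero. The form $D_{j+1}$ involves only $r_{j+1},\dots,r_T$. So we can solve $a_j=D_{j+1}$ for $r_j$, taking $j\in\mathcal I$ in decreasing order.

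By (17), $D_j=D_{j+1}$ for $j\in\mathcal I$. Hence each $D_{j+1}$ is a convex combination of $0$ and the $a_i$ with $i>j$ and $i\notin\mathcal I$. Put $\rho=\|r\|_\infty$. Then (18) gives $|D_{j+1}|\le w_j(1+\rho/5)$, and so $|r_j|\le1+2\rho/5$ for $j\in\mathcal I$. It follows that $\rho\le5/3$.

**The $\ell_1$ bound.** Let $g=Mp$, and prescribe $r_j=\operatorname{sign}(g_j)$ outside $\mathcal I$. Then

$$\|g\|_1\le3\|g_{\mathcal I}\|_1+\langle g,r\rangle\le3\sqrt{k\ell}\,\|g\|+\langle g,r\rangle.$$

Since $|\langle q_j,r\rangle|\le6$, the Cauchy–Schwarz inequality and (19) give

$$\langle g,r\rangle=\sum_{j\notin\mathcal I}\alpha_j\langle q_j,p\rangle\langle q_j,r\rangle\le6\sqrt{k\ell\lambda\;p^\top Mp}.$$

This proves (11). □

## B THE PROOF OF LEMMA 4.5

Proof. Condition on the randomness of the algorithm. At any time, let $W$ be the span of the vectors named and the rows disclosed so far. Whenever a new vector $x\notin W$ is named, record the unit vector $b$ along its component orthogonal to $W$. At that moment $\dim W\le N+T$.

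If an orthogonal matrix $O$ fixes $W$ pointwise, then replacing $U$ by $UO$ leaves the history unchanged. The conditional law of $U$ is therefore invariant under all such $O$. Since $b\in W^\perp$ is determined by the history and $\|U\|_F^2=T$,

$$\mathbb E\big[\|Ub\|^2\mid\text{history}\big]\le\frac T{n_x-N-T}.$$

Let $Z$ be the matrix whose columns are the recorded vectors. They are orthonormal, and there are at most $N+1$ of them. Hence $\mathbb E\|UZ\|_F^2\le\delta^2/10$. By Markov's inequality, $\|UZ\|\le\delta$ with probability at least $9/10$.

Assume this event. Every named vector can be written as $x=Z\beta+x'$, where $x'$ is a combination of the rows disclosed before $x$ was named. Projecting away from all rows of $U$ gives

$$\|x\|^2\ge\|(I-U^\top U)Z\beta\|^2=\|\beta\|^2-\|UZ\beta\|^2\ge\|\beta\|^2/4.$$

For a row $U_i$ undisclosed at that time, $\langle U_i,x'\rangle=0$. Hence $|\langle U_i,x\rangle|\le\delta\|\beta\|\le2\delta\|x\|$. □
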